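# Hamiltonian Dynamics Driven by Single Bayes Updates: Dimension-Free Relaxation to Mixture-Weight Posteriors with Dirichlet Parameters above One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a Hamiltonian dynamics assembled from single Bayes updates samples a posterior exactly, and we bound its cost. The target is the posterior of the weights of $K$ known mixture components, given $n$ observations and a Dirichlet prior. First, we construct a process whose momentum is struck, one random observation at a time, by the posterior that this observation induces on the components. It is simulated without discretisation or Metropolis correction, and it preserves the target for every Dirichlet prior. If all Dirichlet parameters equal $\alpha>1$, its $L^2$ relaxation time is at most a universal multiple of $\alpha/(\alpha-1)$, whatever the dimension, the sample size, the components and the data. Second, we derive complexity bounds for $n\ge2K$. For $\alpha=2$, an effective sample at stationarity takes $O(n)$ observations and $O(nK)$ operations. This number of observations is optimal, up to a constant, among algorithms that see the data only through independent draws. From a cold start, a sample accurate in total variation takes $\tilde O(\sqrt K)$ passes over the data for $\alpha=2$, and $\tilde O(K)$ passes for the uniform prior. Run on a stream of $T$ independent observations, the method estimates the weights with expected excess log-loss $\tilde O(K^{3/2}/T)$ while storing $O(K)$ numbers.

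## 1 Introduction

Bayes' rule turns a prior $P$ and a negative log-likelihood $f$ into the posterior $dP_*\propto e^{-f}dP$. Matsubara (2023) observed that the change $P_*-P$ is the first variation in $f$ of the minimum free energy

$$H(f,P)=-\log\int e^{-f}dP-\int f\,dP,$$

which is concave in $f$ and convex in $P$, and built an energy-conserving Hamiltonian dynamics from $H$. That dynamics moves the likelihood along with the prior, and it was not proposed as a way to compute a posterior. The work ends by suggesting that such systems could benefit methodology. We take up the basic question that this raises. Can Hamiltonian motion made of single Bayes updates carry out Bayesian inference, and does the convexity of the free energy make it fast?

We answer both questions for the problem in which the probability measure $P$ is itself the unknown. Let $P$ be the vector of weights of $K$ known mixture components, with a Dirichlet$(\alpha_1,\dots,\alpha_K)$ prior. If $a_j\in\mathbb R^K$ lists the likelihoods of the $j$-th observation under the components, the posterior is

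$$\Pi_n(dP)\propto\prod_{j=1}^n\langle a_j,P\rangle\prod_{i=1}^KP(i)^{\alpha_i-1}\,dP. \tag{1}$$

The same distribution arises in topic inference for a document, in Poisson inverse problems and in the universal portfolio of Cover (1991). It is often badly conditioned. Its width can be $1/n$ near a face of the simplex, $1/\sqrt n$ in directions that the data identify, and of order one in directions that they do not.

We use the free energy as a potential, rather than as the whole Hamiltonian. Each weight carries a momentum, and the weights follow an explicit Hamiltonian flow that involves no data. At random times one observation is drawn and one Bayes update $P_*$ is computed. With a suitable probability, an exponentially distributed multiple of $P_*$ is then added to the momentum. Call $n+\sum_i\alpha_i$ such steps a *pass*. Our results are as follows.

1. The process preserves (1) exactly, for all positive Dirichlet parameters (Theorem 1).
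2. If $\min_i\alpha_i\ge1+\delta$ with $\delta>0$, it relaxes in $L^2$ within $O(1+1/\delta)$ passes, with a universal constant and no assumption on the data (Theorem 2 and Proposition 1). For $\alpha_i=2$ and $n\ge2K$, the number of observations per effective sample is optimal among algorithms that use only independent draws (Proposition 2).
3. From a cold start, an accurate sample takes $\tilde O(\sqrt K)$ passes for $\alpha_i=2$ and $\tilde O(K)$ passes for $\alpha_i=1$ (Theorem 3).
4. Applied to independent observations, the method is a linear-memory estimator with a $1/T$ rate, up to logarithms (Corollary 2).

The speed has a simple explanation. Replacing the total force by collisions with single observations creates friction, and the friction matrix is the sum of $P_*P_*^\top$ over the observations. The same matrix, written in log-weights, is the curvature of the free energy in $P$. Each direction is therefore damped in proportion to its stiffness. The process behaves like a Newton method, although it never forms a matrix.

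Section 2 fixes the setting and reviews existing samplers. Section 3 defines the dynamics and states its invariance and relaxation. Section 4 turns these into complexity bounds, and Section 5 concludes. All proofs are in the appendices.

## 2 Background

### 2.1 Notations and Terminologies

*Analytic.* We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $|\cdot|$ for the Euclidean or Frobenius norm, and $e_i$ for the coordinate vectors. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\mu)$, where $\mu$ is defined in Section 3.1. Put

$$\bar\alpha=\sum_i\alpha_i,\qquad\underline\alpha=\min_i\alpha_i,\qquad N=n+\bar\alpha.$$

*Computational.* Real arithmetic, exponentials, logarithms, and uniform and gamma variates have unit cost. The notation $O(\cdot)$ hides universal constants. The notation $\tilde O(\cdot)$ also hides powers of $\log(N/\varepsilon)$, where $\varepsilon$ is the accuracy.

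### 2.2 The Posterior as a Gibbs Measure

Multiplying a likelihood vector by a constant does not change (1), so we normalise it.

**Assumption 1.** We have $K\ge2$, $\alpha_i>0$ and a real number $n\ge0$. The data distribution $F$ is a Borel probability measure on $\{a\in[0,1]^K:\max_ia_i=1\}$.

Define

$$\ell(P)=\int\log\langle a,P\rangle\,F(da),\qquad\Pi_n(dP)\propto e^{n\ell(P)}\prod_iP(i)^{\alpha_i-1}dP.$$

Note that $\log\min_iP(i)\le\ell(P)\le0$. If $F$ is the empirical distribution of $n$ observations, this is (1). Other values of $n$ give power posteriors, and $F$ may also be a population from which fresh observations arrive. Our algorithms access $F$ only through independent samples, called *draws*.

Let $P\sim\Pi_n$ and, independently, $S\sim\mathrm{Gamma}(N,1)$. Set $\gamma=SP$ and $x_i=\log\gamma_i$. Then $x$ has the law $\pi(dx)\propto e^{-U(x)}dx$ on $\mathbb R^K$, where

$$U(x)=\sum_i\gamma_i-\int\log\langle a,\gamma\rangle\,\Gamma(da),\qquad\Gamma=nF+\sum_i\alpha_i\delta_{e_i}.$$

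The measure $\Gamma$ has mass $N$ and treats the prior as pseudo-observations. For $a=e^{-f}$, the term $-\log\langle a,\gamma\rangle$ is the uncentred free energy. Write

$$w_a(i)=\frac{a_i\gamma_i}{\langle a,\gamma\rangle},\qquad\mathcal I(x)=\int w_aw_a^\top\,\Gamma(da).$$

Thus $w_a$ is the posterior $P_*$ for the prior $P$ and the likelihood $a$. The function $U$ is smooth, and differentiation gives

$$\nabla U=\gamma-\int w_a\,\Gamma(da),\qquad\nabla^2U=\operatorname{diag}(\nabla U)+\mathcal I. \tag{2}$$

When $S=N$, the force $-\nabla U=\int(w_a-P)\,\Gamma(da)$ is the sum of Matsubara's first variations. In general $U$ is not convex.

### 2.3 Existing Samplers

The standard sampler for (1) is data augmentation (Diebolt and Robert, 1994), which costs one pass per sweep. When all components coincide, each weight has lag-one autocorrelation $n/N$, so an effective sample takes of order $N/\bar\alpha$ passes. Ascolani, Manildo and Zanella (2026) introduce a non-reversible marginal sampler. They compare its asymptotic variance with that of Gibbs sampling for general data. They also prove a scaling limit, for fixed $K$ and uninformative data, in which a bounded number of passes suffices. Another ballistic variant of Gibbs sampling, for conditionally conjugate models, is studied in arXiv:2612.45195.

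For $\underline\alpha\ge1$ the posterior is log-concave, a fact used by Kalai and Vempala (2002). The bounds for general log-concave samplers in Lovász and Vempala (2007) and Kook and Vempala (2025) are at least of order $K^2$ density evaluations, even from a warm start. Each evaluation is a pass. The Newton–Langevin diffusion relaxes at a universal rate (Chewi et al., 2020), but it needs Hessians and must be discretised.

Piecewise deterministic samplers permit exact subsampling (Bouchard-Côté, Vollmer and Doucet, 2018; Bierkens, Fearnhead and Roberts, 2019). The closest construction to ours is that of Monmarché, Rousset and Zitt (2020), who replace a force by exact Gaussian velocity jumps. Their rates, like those of Andrieu et al. (2021) and Lu and Wang (2022) for bouncing samplers, deteriorate with the dimension or the stiffness of the target. We know of no earlier sampler for (1) whose number of passes per effective sample is bounded uniformly in $K$, $n$ and the data.

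Several of our ingredients are borrowed. Laplace momenta appear in Nishimura, Dunson and Lu (2020). The balance between a drift and exponential jumps is classical in burst models (Friedman, Cai and Xie, 2006). Damping by the Hessian is due, in optimisation, to Alvarez et al. (2002). The modified-norm argument is that of Dolbeault, Mouhot and Schmeiser (2015), and curvature identities in logarithmic coordinates go back at least to Klartag (2013). What is new is the collision rule, together with the estimate showing that its friction is paid for by the curvature.

## 3 Collisional Hamiltonian Systems

### 3.1 Definition of the Dynamics

Introduce a momentum $\xi\in\mathbb R^K$. Its equilibrium density, its velocity and the joint equilibrium are

$$\rho(\xi)=4^{-K}e^{-\sum_i|\xi_i|/2},\qquad v_i=\tfrac12\operatorname{sign}\xi_i,\qquad\mu=\pi\otimes\rho.$$

We take $\operatorname{sign}0=-1$. The measure $\mu$ is the Gibbs measure of the Hamiltonian $U(x)+\sum_i|\xi_i|/2$.

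**Definition 1 (Free Flow).** The free flow $\varphi_t$ solves Hamilton's equations for $\sum_i(\gamma_i+|\xi_i|/2)$, namely $\dot x=v$ and $\dot\xi=-\gamma$.

This flow is explicit. In each coordinate, put $h_i=\gamma_i+|\xi_i|/2$ and $\tau_i=-2\operatorname{sign}(\xi_i)\log(h_i/\gamma_i)$, so that

$$\gamma_i=h_ie^{-|\tau_i|/2},\qquad\xi_i=-2\operatorname{sign}(\tau_i)(h_i-\gamma_i). \tag{3}$$

The flow fixes $h_i$ and sends $\tau_i$ to $\tau_i+t$. While no momentum changes sign, $P=\gamma/\sum_i\gamma_i$ undergoes a Bayes update with likelihood $e^{tv}$.

**Definition 2 (Collisional System).** The process $(x_t,\xi_t)$ follows the free flow between the rings of two independent Poisson clocks.

- *Collision*, at rate $3N/2$. Draw $a\sim\Gamma/N$ and compute $w_a$. With probability $\frac23(1-\langle w_a,v\rangle)$, replace $\xi$ by $\xi+\sigma w_a$, where $\sigma\sim\mathrm{Exp}(1)$ is independent.
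- *Refreshment*, at rate $1$. Redraw $\xi$ from $\rho$.

We call each ring an *event*, and denote the transition semigroup by $T_t$.

Since $w_a$ is a probability vector, $1-\langle w_a,v\rangle$ lies in $[\frac12,\frac32]$. No bound on the likelihood ratios is needed. An event costs $O(K)$ operations. One unit of time takes, on average, $3N/2+1$ events and $3n/2$ draws from $F$.

By (2), the mean drift of the momentum is $-\nabla U-\mathcal Iv-\xi$. This is the Hamiltonian force together with the friction described in Section 1.

### 3.2 Invariance of the Posterior

Exactness comes from the exponential size of the collisions.

**Lemma 1.** *Let $w$ be a probability vector and $r(\xi)=1-\langle w,v\rangle$. Let $\xi\sim\rho$ and $\sigma\sim\mathrm{Exp}(1)$ be independent. If $\psi$ is measurable and either non-negative or of polynomial growth, then*

$$\mathbb E[r(\xi)\,\psi(\xi+\sigma w)]=\mathbb E\,\psi(\xi), \tag{4}$$

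$$\mathbb E[r(\xi)\,\sigma\,\psi(\xi+\sigma w)]=\mathbb E\,\psi(\xi+\sigma w). \tag{5}$$

*Proof.* See Appendix A.1.

**Theorem 1 (Invariance).** *Under Assumption 1, $\mu$ is invariant for the collisional system. At stationarity, the weights $P_t$ have the law $\Pi_n$.*

*Proof.* See Appendix A.2.

### 3.3 Relaxation to the Posterior

Let $L=\Delta-\langle\nabla U,\nabla\rangle$. Let $C_P\in(0,\infty]$ be the least constant such that $\operatorname{Var}_\pi(g)\le C_P\|\nabla g\|^2$ for all $g\in C_c^\infty(\mathbb R^K)$, and put $\kappa=1+C_P$. The next identity contains the friction matrix and no term that grows with $\nabla U$.

**Lemma 2.** *Under Assumption 1, every $h\in C_c^\infty(\mathbb R^K)$ satisfies*

$$\|\nabla^2h+\operatorname{diag}(\nabla h)\|^2+\int\langle\nabla h,\mathcal I\nabla h\rangle\,d\pi=\|Lh\|^2+\|\nabla h\|^2. \tag{6}$$

**Proposition 1.** *Suppose Assumption 1.*

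1. *If $\underline\alpha>1$, then $C_P\le1/(\underline\alpha-1)$.*
2. *If $\underline\alpha\ge1$, then $C_P\le16K$.*
3. *If $\alpha_i=1$ for all $i$, then the supremum of $C_P$ over $n$ and $F$ is at least $K-1$.*

*Proof of Lemma 2 and Proposition 1.* See Appendix A.3.

Item 1 is also a case of the inequality of Brascamp and Lieb (1976). We now state the main result.

**Theorem 2 (Relaxation).** *Suppose Assumption 1 and $C_P<\infty$. For all $t\ge0$ and all $g\in L^2(\mu)$ with mean zero,*

$$\|T_tg\|^2\le1.12\,e^{-t/(55\kappa)}\|g\|^2. \tag{7}$$

*The law $\mu_t$ of the process accordingly satisfies $\chi^2(\mu_t,\mu)\le1.12\,e^{-t/(55\kappa)}\chi^2(\mu_0,\mu)$. If $\underline\alpha>1$, both bounds hold with $\kappa$ replaced by $\underline\alpha/(\underline\alpha-1)$, for all $K$, $n$ and $F$.*

*Conversely, under Assumption 1 alone, if $\|T_tg\|\le\|g\|/2$ for all $g$ with mean zero, then $C_P\le t^2$.*

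*Proof.* See Appendix A.4.

**Remark 1.** By the converse and Proposition 1, the dimension-free rate of this process fails for the uniform prior. Its worst-case relaxation time there lies between the orders $\sqrt K$ and $K$. For $\underline\alpha<1$, Theorem 2 still applies, but we give no bound on $C_P$.

## 4 Cost of Bayesian Inference

### 4.1 Cost per Effective Sample

To start the system from a weight vector $P$, we draw $S\sim\mathrm{Gamma}(N,1)$ and $\xi\sim\rho$ independently and set $\gamma=SP$.

**Corollary 1.** *Suppose Assumption 1 and $C_P<\infty$. Start from a weight vector whose law is within $\varepsilon$ of $\Pi_n$ in total variation. For every measurable $g$ with values in $[0,1]$ and every integer $m\ge1$,*

$$\mathbb E\Big(\frac1m\sum_{j=1}^mg(P_j)-\int g\,d\Pi_n\Big)^2\le\frac{235\,\kappa}{m}\operatorname{Var}_{\Pi_n}(g)+\varepsilon.$$

*For $\varepsilon=0$ this holds for every $g\in L^2(\Pi_n)$. The run takes $3nm/2$ draws and $O(mNK)$ operations in expectation.*

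For $\alpha_i=2$ and $n\ge2K$, an effective sample thus costs $O(n)$ draws and $O(nK)$ operations. This is the cost of reading the table of likelihoods a bounded number of times. The number of draws cannot be improved.

**Proposition 2.** *Let $\alpha_i=2$, $n\ge2K$ and $mn\ge256$. Consider an algorithm that accesses $F$ only through independent draws. Suppose that, for every $F$, it estimates the posterior mean of $P(1)$ with mean squared error at most $\operatorname{Var}_{\Pi_n}(P(1))/m$. Then, for some $F$, its expected number of draws is at least $mn/117$.*

*Proof of Corollary 1 and Proposition 2.* See Appendix B.1.

This lower bound does not cover algorithms that can address individual entries of a stored data set.

### 4.2 Sampling from a Cold Start

The system is exact for every real $n$, so we can raise $n$ gradually from zero. The schedule follows the annealing argument of Kalai and Vempala (2006).

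**Theorem 3 (Cold Start).** *Suppose Assumption 1, $n\ge1$ and $\underline\alpha\ge1$. Let $\varepsilon\in(0,\frac12)$ and $R=\log(N/\varepsilon)$. A sequence of runs of the collisional system, storing $O(K)$ numbers, returns a weight vector whose law is within $\varepsilon$ of $\Pi_n$ in total variation. Its expected cost is as follows.*

1. *If $\underline\alpha\ge2$, it uses $O(\sqrt{\bar\alpha}\,nR)$ draws and $O(\sqrt{\bar\alpha}\,(n+\bar\alpha\log2n)R)$ events.*
2. *Otherwise, it uses a further $O(KNR)$ events.*

*Proof.* See Appendix B.2.

The total work is $\tilde O(K^{3/2}(n+K))$ operations for $\alpha_i=2$, and $\tilde O(K^2(n+K))$ for the uniform prior. For $n\ge K$, the latter matches, up to logarithms, the cost of forming a single Hessian by direct summation.

### 4.3 Estimation from a Stream

Now let $F$ be a population, so that each draw is a fresh observation. The quantity $\sup\ell-\ell(P)$ is the excess log-loss. In a well-specified model, it is the Kullback–Leibler divergence of the fitted mixture from the true one.

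**Corollary 2.** *Suppose Assumption 1 and $n\ge2K$. Let $P$ be the output of Theorem 3 for $\alpha_i=2$ and $\varepsilon=n^{-2}$, and put $\hat P(i)=(1-1/n)P(i)+1/(nK)$. Then*

$$\mathbb E\big[\sup\ell-\ell(\hat P)\big]\le\frac{2K+2}{n}.$$

*The estimator stores $O(K)$ numbers. In expectation it uses $O(\sqrt K\,n\log n)$ observations and $\tilde O(K^{3/2}n)$ operations.*

*Proof.* See Appendix B.3.

For a budget of $T$ observations, the risk is $\tilde O(K^{3/2}/T)$. The linear-memory methods of Orseau, Lattimore and Legg (2017) and Tsai, Cheng and Li (2024) have risk bounds of order $\sqrt{K/T}$, up to logarithms. Corollary 2 improves on these once $T$ exceeds $K^2$ by a logarithmic factor. The methods known to us that reach a $1/T$ rate without restrictions on the likelihoods keep matrices or past observations (Zimmert, Agarwal and Kale, 2022; Jézéquel, Ostrovskii and Gaillard, 2022). Those methods also handle adversarial sequences, which ours does not.

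## 5 Conclusion

A single Bayes update can serve as the force in an exact Hamiltonian sampler. For mixture weights with Dirichlet parameters above one, the friction created by these forces matches the curvature of the free energy. The resulting relaxation rate depends only on the smallest Dirichlet parameter. For $\alpha_i=2$ and $n\ge2K$, the number of draws per effective sample is optimal.

Two gaps remain. The cold start costs a factor of about $\sqrt K$ more than an effective sample, and removing this factor would give a nearly linear-time sampler. For the uniform prior, the worst-case relaxation time is located only between $\sqrt K$ and $K$. Our results concern finitely many known components, and do not cover unknown component parameters.

## Appendix A: Proofs for Results in Section 3

### A.1 Proof of Lemma 1

For fixed $\xi$, the function $s\mapsto e^{-s}\rho(\xi-sw)$ is Lipschitz on $[0,\infty)$ and tends to zero. Outside finitely many points, its derivative is $-e^{-s}(r\rho)(\xi-sw)$. Therefore

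$$\int_0^\infty e^{-s}(r\rho)(\xi-sw)\,ds=\rho(\xi).$$

Multiplying by $\psi(\xi)$ and integrating gives (4).

Next, $se^{-s}$ is the density of $\sigma+\sigma'$, where $\sigma'$ is an independent copy of $\sigma$. The left side of (5) thus equals $\mathbb E[r(\xi)\psi(\xi+\sigma w+\sigma'w)]$. Applying (4) with $\sigma'$ fixed gives (5). ∎

### A.2 Proof of Theorem 1

Let $\mathcal C$ be the class of compactly supported Lipschitz functions on $\mathbb R^{2K}$. Put $r_a=1-\langle w_a,v\rangle$, and define

$$\mathcal Vg=\langle v,\nabla_xg\rangle-\langle\gamma,\nabla_\xi g\rangle,\qquad\bar g(x)=\int g(x,\xi)\rho(\xi)\,d\xi,$$

$$\mathcal Bg=\int r_a\int_0^\infty\big(g(x,\xi+sw_a)-g(x,\xi)\big)e^{-s}ds\,\Gamma(da).$$

*The semigroup.* The change of variables (3) is locally bi-Lipschitz. In each coordinate, the Jacobian of $(h_i,\tau_i)\mapsto(x_i,\xi_i)$ has modulus one almost everywhere. Hence $\varphi_t$ preserves Lebesgue measure and the class $\mathcal C$.

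Along the flow, $\log(d\mu/dx\,d\xi)$ changes at the rate $\int\langle w_a,v\rangle\Gamma(da)$, which has modulus at most $N/2$. So $g\mapsto g\circ\varphi_t$ is a strongly continuous group on $L^2(\mu)$. By dominated convergence, its generator equals $\mathcal V$ on $\mathcal C$. Being dense and invariant, $\mathcal C$ is a core.

By Jensen's inequality, $r_a\le3/2$ and (4), the operator $\mathcal B$ is bounded on $L^2(\mu)$. The bounded perturbation theorem (Engel and Nagel, 2000, Section III.1) shows that

$$\mathcal Lg=\mathcal Vg+\mathcal Bg+\bar g-g$$

generates a strongly continuous semigroup with core $\mathcal C$. Its Dyson–Phillips series, taken around the flow damped at rate $3N/2+1$, is the expansion of $T_t$ in the number of events. The semigroup is therefore $T_t$.

*The balance identity.* Let $\mathcal C_+$ consist of the locally Lipschitz functions that vanish for $x$ outside a compact set and that, together with their gradients, grow at most polynomially in $\xi$. Define the finite measure

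$$\mathbb Q(da,dx,d\xi,ds)=r_a\,\Gamma(da)\,\mu(dx,d\xi)\,e^{-s}ds,\qquad s>0,$$

and write $\psi'=\psi(x,\xi+sw_a)$. For $\psi\in\mathcal C_+$, integration by parts and (2) give

$$\int\mathcal V\psi\,d\mu=\int\psi\,\langle v,\nabla U-\gamma\rangle\,d\mu=-\iint\psi\,\langle w_a,v\rangle\,d\mu\,\Gamma(da).$$

By (4), $\mathbb Q[\psi']=N\int\psi\,d\mu$. Hence $\mathbb Q[\psi'-\psi]=\iint\psi\langle w_a,v\rangle\,d\mu\,\Gamma(da)$, and

$$\int\mathcal V\psi\,d\mu+\mathbb Q[\psi'-\psi]=0. \tag{S1}$$

It follows that $\int\mathcal Lg\,d\mu=0$ on $\mathcal C$, and so on the whole domain of $\mathcal L$. This proves invariance. ∎

### A.3 Proofs of Lemma 2 and Proposition 1

*Lemma 2.* The integrated Bochner formula reads

$$\|Lh\|^2=\|\nabla^2h\|^2+\int\langle\nabla h,\nabla^2U\,\nabla h\rangle\,d\pi.$$

Insert (2). Integration by parts gives $\int\partial_iU\,(\partial_ih)^2d\pi=2\int\partial_ih\,\partial_{ii}h\,d\pi$. Completing the square yields (6). ∎

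From now on we use the standard fact that, for smooth $U$, the operator $L$ is essentially self-adjoint on $C_c^\infty(\mathbb R^K)$ in $L^2(\pi)$ (Bakry, Gentil and Ledoux, 2014, Section 3.2). Its kernel consists of the constants.

*Item 1.* The pseudo-observations give $\mathcal I\succeq\operatorname{diag}(\alpha)$. By (6),

$$\|Lh\|^2\ge(\underline\alpha-1)\|\nabla h\|^2=(\underline\alpha-1)(h,-Lh).$$

This extends to the domain of $L$. The spectrum of $-L$ therefore avoids $(0,\underline\alpha-1)$.

*Item 2.* We use the following inequality of Lovász and Vempala (2007). If $\nu$ is a log-concave probability measure on a convex body, and $A_1,A_2,A_3$ is a measurable partition of the body, then

$$\nu(A_3)\ge d(A_1,A_2)\,\nu(A_1)\,\nu(A_2).$$

Here $d(y,z)=|y-z||p-q|/(|p-y||z-q|)$, where $p,y,z,q$ lie in this order on a chord with endpoints $p$ and $q$.

For $\underline\alpha\ge1$ the law of $\gamma$ is log-concave. Restrict it to $[0,b]^K$. If $z_i>y_i$, then

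$$d(y,z)\ge\frac{|y-z|}{|p-y|}=\frac{z_i-y_i}{y_i-p_i}\ge\log\frac{z_i}{y_i}.$$

By symmetry, $d(y,z)\ge K^{-1/2}|\log y-\log z|$. Letting $b\to\infty$, we find that $\pi$ has Cheeger constant at least $1/(2\sqrt K)$. Cheeger's inequality gives $C_P\le16K$.

*Item 3.* Put $k=K-1$ and $n=mk$. Let $F$ be uniform on the vectors $e_i+e_K/k$ for $i\le k$. In the variables $c=\gamma_K/k$ and $y_i=\gamma_i+c$, the density is proportional to

$$\mathbf 1\{0<c<\min_iy_i\}\prod_{i\le k}y_i^me^{-y_i}.$$

Thus $c/\min_iy_i$ is uniform on $(0,1)$ and independent of $y$. The law of $y$ is that of independent $\mathrm{Gamma}(m+1,1)$ variables, reweighted by their minimum. Hence $y_i/m\to1$ in probability as $m\to\infty$.

For $g=k^{-1}\sum_{i\le k}x_i$, it follows that $g-\log m$ converges in law to the logarithm of a uniform variable, which has variance one. So $\liminf_m\operatorname{Var}_\pi(g)\ge1$, whereas $|\nabla g|^2=1/k$. The Poincaré inequality extends to $g$ by truncation, and therefore $\liminf_mC_P\ge k$. ∎

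### A.4 Proof of Theorem 2

In Steps 1–3, let $g\in\mathcal C$ and $u=g-\bar g$.

*Step 1: two identities.* Applying (S1) to $g^2$ gives

$$\mathcal D(g):=-(\mathcal Lg,g)=\|u\|^2+\tfrac12\mathbb Q[(g'-g)^2]. \tag{S2}$$

For $\phi\in\mathcal C_+$, we have $(\mathcal Lg,\phi)=(\mathcal Vg,\phi)+\mathbb Q[(g'-g)\phi]-(u,\phi)$. Applying (S1) to $g\phi$ turns this into

$$(\mathcal Lg,\phi)=-(g,\mathcal V\phi)-\mathbb Q[g'(\phi'-\phi)]-(u,\phi). \tag{S3}$$

*Step 2: observables linear in the momentum.* Take $h\in C_c^\infty(\mathbb R^K)$ and $\phi=\langle\xi,\nabla h\rangle$. Then

$$\mathcal V\phi=\xi^\top\nabla^2h\,v-\langle\gamma,\nabla h\rangle,\qquad\phi'-\phi=s\langle w_a,\nabla h\rangle.$$

Define $d_a(x)=\mathbb E[g(x,\xi+\sigma w_a)-g(x,\xi)]$, with $\xi$ and $\sigma$ as in Lemma 1. By (5),

$$\mathbb Q[g'(\phi'-\phi)]=\iint\langle w_a,\nabla h\rangle\,(\bar g+d_a)\,d\pi\,\Gamma(da).$$

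Under $\rho$, the mean of $\xi^\top\nabla^2h\,v$ is $\Delta h$. By (2), the terms of (S3) that contain $\bar g$ therefore add up to $-(\bar g,Lh)$. We obtain

$$(\mathcal Lg,\phi)+(\bar g,Lh)=-(u,\xi^\top\nabla^2h\,v-\Delta h)-(u,\phi)-\iint\langle w_a,\nabla h\rangle\,d_a\,d\pi\,\Gamma(da). \tag{S4}$$

We bound the three terms on the right. The Poincaré inequality gives $\|\nabla h\|^2\le C_P\|Lh\|^2$. The right side of (6) is thus at most $\kappa\|Lh\|^2$, and

$$\|\nabla h\|\le\sqrt\kappa\,\|Lh\|,\qquad\|\nabla^2h\|\le2\sqrt\kappa\,\|Lh\|,\qquad\iint\langle w_a,\nabla h\rangle^2d\pi\,\Gamma(da)\le\kappa\|Lh\|^2. \tag{S5}$$

Under $\rho$, write $\xi_i=2\epsilon_iE_i$, with independent uniform signs $\epsilon_i$ and standard exponential variables $E_i$. For a symmetric matrix $B$,

$$\xi^\top Bv-\operatorname{tr}B=\sum_iB_{ii}(E_i-1)+\sum_{i<j}B_{ij}\epsilon_i\epsilon_j(E_i+E_j).$$

The summands are orthogonal and $\mathbb E(E_i+E_j)^2=6$. So the second moment is at most $3|B|^2$. Also $\mathbb E\xi_i^2=8$, whence $\|\phi\|=\sqrt8\,\|\nabla h\|$.

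Finally, Jensen's inequality and $r_a\ge1/2$ give $\iint d_a^2\,d\pi\,\Gamma(da)\le2\,\mathbb Q[(g'-g)^2]$. Combining these bounds with (S4) and (S5),

$$|(\mathcal Lg,\phi)+(\bar g,Lh)|\le\sqrt\kappa\,\|Lh\|\Big((2\sqrt3+\sqrt8)\|u\|+2\sqrt{\tfrac12\mathbb Q[(g'-g)^2]}\Big).$$

Since $(2\sqrt3+\sqrt8)^2+4<49$, the Cauchy–Schwarz inequality and (S2) yield

$$|(\mathcal Lg,\langle\xi,\nabla h\rangle)+(\bar g,Lh)|\le7\sqrt{\kappa\,\mathcal D(g)}\,\|Lh\|. \tag{S6}$$

Both sides are continuous in the graph norm of $L$. Hence (S6) holds for every $h$ in the domain of $L$.

*Step 3: the corrector.* For $\psi\in L^2(\mu)$, let $h_\psi$ be the mean-zero solution of $-Lh_\psi=\bar\psi-\int\psi\,d\mu$. Set

$$\mathcal A\psi=\langle\xi,\nabla h_\psi\rangle,\qquad b(\psi)=\|Lh_\psi\|.$$

The operator $\mathcal A$ is bounded, with $\|\mathcal A\psi\|\le\sqrt{8\kappa}\,b(\psi)$. Its range is orthogonal to all functions of $x$. Taking $h=h_g$ in (S6) gives

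$$(\mathcal Lg,\mathcal Ag)\ge b(g)^2-7\sqrt{\kappa\,\mathcal D(g)}\,b(g).$$

Next let $k=h_{\mathcal Lg}$. For $\chi\in C_c^\infty(\mathbb R^K)$, we have $\chi'=\chi$, so (S3) gives

$$(\nabla k,\nabla\chi)=(\mathcal Lg,\chi)=-(u,\langle v,\nabla\chi\rangle)\le\tfrac12\|u\|\,\|\nabla\chi\|.$$

Letting $\chi\to k$ in the graph norm yields $\|\nabla k\|\le\|u\|/2$. Consequently

$$|(g,\mathcal A\mathcal Lg)|=|(u,\langle\xi,\nabla k\rangle)|\le\sqrt2\,\|u\|^2\le\sqrt2\,\mathcal D(g).$$

Adding the two estimates, and using Young's inequality and $\kappa\ge1$, we arrive at

$$(\mathcal Lg,\mathcal Ag)+(g,\mathcal A\mathcal Lg)\ge\tfrac12b(g)^2-26\kappa\,\mathcal D(g). \tag{S7}$$

Since $\mathcal C$ is a core, (S7) and the bound $\mathcal D(g)\ge\|g-\bar g\|^2$ extend to the domain of $\mathcal L$.

*Step 4: decay.* Let $g$ have mean zero and lie in the domain of $\mathcal L$. Put $g_t=T_tg$ and

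$$\Psi(t)=\|g_t\|^2-\frac{(g_t,\mathcal Ag_t)}{26\kappa}.$$

Here $b(g_t)=\|\bar g_t\|$, and

$$|(g_t,\mathcal Ag_t)|\le\sqrt{8\kappa}\,\|g_t-\bar g_t\|\,\|\bar g_t\|\le\sqrt{2\kappa}\,\|g_t\|^2.$$

So $0.945\|g_t\|^2\le\Psi(t)\le1.055\|g_t\|^2$. By (S7),

$$\Psi'(t)\le-\mathcal D(g_t)-\frac{\|\bar g_t\|^2}{52\kappa}\le-\frac{\|g_t\|^2}{52\kappa}\le-\frac{\Psi(t)}{55\kappa}.$$

This proves (7) on the domain, and hence for all mean-zero $g$ by density. The $\chi^2$ bound is (7) for the adjoint $T_t^*$, which has the same norm on mean-zero functions. The statement for $\underline\alpha>1$ follows from Proposition 1.

*Step 5: the converse.* Let $g$ be a function in $C_c^\infty(\mathbb R^K)$ minus its mean. For the stationary process, $g(x_t)-g(x_0)=\int_0^t\langle v_s,\nabla g(x_s)\rangle\,ds$. Hence $\|T_tg-g\|\le t\|\nabla g\|/2$. If $\|T_tg\|\le\|g\|/2$, it follows that $\|g\|\le t\|\nabla g\|$. ∎

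## Appendix B: Proofs for Results in Section 4

### B.1 Proofs of Corollary 1 and Proposition 2

*Corollary 1.* At stationarity, (7) bounds the modulus of the lag-$j$ autocorrelation by $1.06\,e^{-j/(110\kappa)}$. One plus twice the sum of these bounds is at most $235\kappa$. A process started within $\varepsilon$ of stationarity can be coupled to agree with the stationary one with probability at least $1-\varepsilon$. The squared error is at most one, which gives the additional term. ∎

*Proposition 2.* Let $F_\theta=\theta\delta_{e_1}+(1-\theta)\delta_{e_2}$. The posterior of $P(1)$ is a beta law with mean $(2+n\theta)/(n+2K)$ and variance at most $1/(4n)$.

Put $\eta=4/\sqrt{mn}\le1/4$, $\theta_0=1/2$ and $\theta_1=1/2+\eta$. The two posterior means differ by at least $\eta/2$. By Markov's inequality, the estimate is within distance less than $\eta/4$ of the correct mean with probability at least $3/4$. It therefore yields a test of $\theta_0$ against $\theta_1$ with both error probabilities at most $1/4$.

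Let $D$ be the number of draws, and assume $\mathbb E_{\theta_1}D<\infty$, since otherwise there is nothing to prove. Wald's identity and the data-processing inequality give

$$\mathbb E_{\theta_1}[D]\cdot\mathrm{KL}(F_{\theta_1},F_{\theta_0})\ge\tfrac12\log3.$$

Since $\mathrm{KL}(F_{\theta_1},F_{\theta_0})\le4\eta^2=64/(mn)$, we obtain $\mathbb E_{\theta_1}D\ge mn/117$. ∎

### B.2 Proof of Theorem 3

Let $Z(s)=\int e^{s\ell}\,d\Pi_0$.

**Lemma 3.** *If $\underline\alpha\ge1$, then $s^{\bar\alpha-1}Z(s)$ is log-concave on $(0,\infty)$, and $Z(-\frac12)\le2\bar\alpha^2$.*

*Proof.* For $y\in(0,\infty)^K$, put $s=\sum_iy_i$. The function $\exp(s\,\ell(y/s))\prod_iy_i^{\alpha_i-1}$ is log-concave in $y$, because the perspective of a concave function is concave. Its integral over the slice with sum $s$ is a constant multiple of $s^{\bar\alpha-1}Z(s)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), which proves the first claim.

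For the second, $e^{-\ell(P)/2}\le\sum_iP(i)^{-1/2}$. Under the prior, $P(i)=G_i/G$, where $G_i\sim\mathrm{Gamma}(\alpha_i,1)$ and $G\sim\mathrm{Gamma}(\bar\alpha,1)$ is independent of $P(i)$. We have $\mathbb EG_i^{-1/2}\le2$ because $\alpha_i\ge1$, and $\mathbb EG^{-1/2}\ge\bar\alpha^{-1/2}$ by Jensen's inequality. Hence $\mathbb EP(i)^{-1/2}\le2\sqrt{\bar\alpha}$. Summing over $i$ and using $K\le\bar\alpha$ completes the proof. ∎

*Item 1.* Put $\eta=1/(2\sqrt{\bar\alpha})$, and define

$$n_0=0,\qquad n_1=\tfrac12,\qquad n_{j+1}=\min\{n,(1+\eta)n_j\}.$$

Stop at the first $J$ with $n_J=n$. Then $J=O(\sqrt{\bar\alpha}\log2n)$ and $\sum_jn_j=O(\sqrt{\bar\alpha}\,n)$.

Draw $P\sim\Pi_0$. At stage $j=1,\dots,J$, start the system with parameter $n_j$ from the current weights, as in Section 4.1. Run it for time $t=220\log(J\bar\alpha/\varepsilon)$ and keep the final weights.

For consecutive parameters $s<s'$, we have

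$$1+\chi^2(\Pi_s,\Pi_{s'})=\frac{Z(2s-s')Z(s')}{Z(s)^2}.$$

At the first stage this is at most $2\bar\alpha^2$, by Lemma 3 and $Z(\frac12)\le1$. At later stages, log-concavity bounds it by $(1-\eta^2)^{-\bar\alpha}\le4/3$. Drawing $S$ and $\xi$ from their equilibrium laws for the new parameter does not change this divergence.

Since $\kappa\le2$, Theorem 2 shows that a stage fed with an exact sample from $\Pi_{n_{j-1}}$ has total variation error at most $\bar\alpha\,e^{-t/220}=\varepsilon/J$. Markov kernels contract total variation, so the errors add up to at most $\varepsilon$.

The expected number of draws is $\frac32t\sum_jn_j$. The expected number of other events is $tJ(\frac32\bar\alpha+1)$. As $t=O(R)$, these are the stated bounds.

*Item 2.* For $\delta\ge0$, let $\pi_\delta\propto e^{\delta\sum_ix_i}\pi$. This is the law of $x$ for the parameters $\alpha_i+\delta$. Put $m=\lceil\sqrt K\rceil$ and $\delta_j=j^2/K$, so that $1\le\delta_m\le4$.

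By item 1, followed by a draw of $S$, we can sample $\pi_{\delta_m}$ with error $\varepsilon/2$ within the cost stated there. Then, for $j=m,\dots,1$, redraw $\xi$ and run the system with target $\pi_{\delta_{j-1}}$ from the current $x$.

Let $W(\delta)=\int e^{\delta\sum_ix_i}d\pi$. By Proposition 1,

$$(\log W)''(\delta)=\operatorname{Var}_{\pi_\delta}\Big(\sum_ix_i\Big)\le K\min\{1/\delta,\,16K\}.$$

The quantity $\log(1+\chi^2(\pi_{\delta_j},\pi_{\delta_{j-1}}))$ is the second difference of $\log W$ at $\delta_j$ with step $(2j-1)/K$. It is therefore at most $16$ for $j=1$, and at most $(2j-1)^2/(j-1)^2\le9$ for $j\ge2$.

Put $\kappa_1=1+16K$, and $\kappa_j=1+K/(j-1)^2$ for $j\ge2$. By Theorem 2 and Proposition 1, running stage $j$ for time $110\kappa_j(8+\log(2m/\varepsilon))$ adds an error of at most $\varepsilon/(2m)$. Finally, $\sum_j\kappa_j=O(K)$, and each unit of time takes $O(N)$ events. ∎

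### B.3 Proof of Corollary 2

By Lemma 3, the function $\Lambda(s)=(\bar\alpha-1)\log s+\log Z(s)$ is concave. Since $\ell$ is continuous on the open simplex and the prior has full support, $\Lambda(s)/s\to\sup\ell$ as $s\to\infty$. By concavity of $\ell$, the suprema over the open and the closed simplex agree. Hence $\Lambda'(n)\ge\sup\ell$, that is,

$$\sup\ell-\int\ell\,d\Pi_n\le\frac{2K-1}{n}.$$

Mixing with the uniform vector lowers $\ell$ by at most $-\log(1-1/n)\le2/n$. It also guarantees $0\le\sup\ell-\ell(\hat P)\le\log(nK)\le n$. A total variation error of $n^{-2}$ therefore adds at most $1/n$ to the risk. Summing the three contributions gives $(2K+2)/n$. The cost is that of Theorem 3. ∎
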